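\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\title{On the largest share that can be guaranteed to intersecting groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\items}{\mathcal{M}}
\newcommand{\agents}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{claim}{Claim}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{fact}{Fact}[subsection]
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\maketitle

\begin{abstract}
We consider the allocation of goods to $n$ equally entitled agents with additive valuations, when groups of agents are protected and the groups may intersect arbitrarily. A group share promises a group some total value, based on the valuations of its members and on $n$. It is feasible if its promises can always be kept for all groups at once. Feige and Tahan showed that their group versions of the proportional and anyprice shares are far from feasible. We determine how much can be promised instead.

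For divisible goods, there is always one allocation that gives every group at least a $1/H_n$ fraction of \emph{every} feasible share that is monotone in the valuations, where $H_n$ is the harmonic number. This ratio is best possible for every $n$. Without monotonicity we obtain $1/\log_2(n+1)$, which is best possible whenever $n+1$ is a power of two. Among feasible shares that equal the relative size of the group times a group valuation, there is a largest one, and maximizing Nash welfare attains it. For indivisible goods, one allocation gives every group the full value of every monotone feasible share, evaluated with entitlements divided by $O(\log n/\log\log n)$, and this factor is tight up to a constant.
\end{abstract}

\section{Introduction}

When resources are divided among individuals, complaints often come from groups. A department, a region or a minority may ask whether its members, taken together, received enough. A person typically belongs to several such groups. Before an allocator makes promises to them, she should know which promises can be kept.

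For individuals this question is well understood. There is a set $\items$ of $m$ items and a set $\agents$ of $n$ equally entitled agents, and agent $i$ has an additive valuation $v_i$. If the items are divisible, every agent can be promised her proportional share $v_i(\items)/n$. She cannot be promised more, because all other agents might have her valuation. Thus the proportional share is the \emph{largest} feasible share. For indivisible items, the same argument shows that no feasible share exceeds the maximin share~\cite{Budish,BF22}.

Feige and Tahan~\cite{FT} introduced shares for intersecting protected groups. The welfare of a group $G$ is the sum of the values received by its members. They value an item for $G$ at $v_G(e)=\max_{i\in G}v_i(e)$, and give $G$ the entitlement $|G|/n$. For general families of groups their findings are negative. Only an $O(1/n)$ fraction of the resulting proportional share can be guaranteed for divisible goods, and no positive fraction of the resulting anyprice share~\cite{BEF} for indivisible goods. In their discussion they consider changing the group valuation, and observe that for divisible goods the average of the valuations can be accommodated.

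This leaves open what the largest guarantee for a group is. The following examples, all with divisible goods, show what an answer has to deal with.

\begin{example}\label{ex:max}
{\bf The maximum asks for too much.} There is one item, and agent $t$ values it at $\varepsilon^t$, for a tiny $\varepsilon>0$. The protected groups are $\{t,\dots,n\}$ for $t=1,\dots,n$. To give such a group its proportional share, we must give agent $t$ roughly an $(n-t+1)/n$ fraction of the item. These fractions sum to $(n+1)/2$.
\end{example}

\begin{example}\label{ex:avg}
{\bf The average asks for too little.} Each of the $k$ members of $G$ wants a different single item, and values it at~1. Under the average valuation, the share of $G$ is $k/n$. Consider a market equilibrium in which each of the $n$ agents has budget~1. Prices sum to at most $n$, and a member whose item has price $p_i$ gets value $1/p_i$. Hence $G$ gets at least $k^2/n$, whatever the valuations of the other agents are.
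\end{example}

\begin{example}\label{ex:conflict}
{\bf Feasible shares that conflict.} Fix $k$. Let the share $s_k$ promise $\max_{i\in G}v_i(\items)/(n-k+1)$ to every group of size $k$, and nothing to other groups. It is feasible: rank the agents by $v_i(\items)$, and split every item equally among the top $n-k+1$. The highest ranked member of any group of size $k$ is among them. However, in the instance of Example~\ref{ex:max}, meeting $s_1,\dots,s_n$ together requires giving agent $t$ roughly a $1/t$ fraction of the item. These fractions sum to $H_n=1+\frac12+\dots+\frac1n$.
\end{example}

Following the approach of Babaioff and Feige~\cite{BF22,BF24} for individuals, we let every group appeal to any feasible share that it likes. Example~\ref{ex:conflict} shows that we then cannot guarantee more than a $1/H_n$ fraction. Our main theorem is that for monotone shares this example is the worst one. For any number of divisible goods and any additive valuations, a single allocation gives every group a $1/H_n$ fraction of every monotone feasible share.

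\subsection{Definitions}

Valuations are additive and non-negative. As in~\cite{FT}, they are measured in common units. A fractional allocation $X$ gives agent $i$ a fraction $X_{i,e}\ge0$ of item $e$, where $\sum_iX_{i,e}=1$. An integral allocation $A=(A_1,\dots,A_n)$ is a partition of $\items$. For divisible items we allow fractional allocations, and for indivisible items only integral ones. A \emph{group} is a nonempty set $G\subseteq\agents$, and its welfare is $w_G(X)=\sum_{i\in G}v_i(X_i)$. Its \emph{profile} $V_G$ is the multiset of the valuations of its members.

\begin{definition}[group share]
A \emph{group share} $s$ maps a profile $V=(v_1,\dots,v_k)$ and a number of agents $n\ge k$ to a value $s(V,n)\ge0$.
\begin{itemize}
\item It is \emph{feasible} if every instance has an allocation $X$ with $w_G(X)\ge s(V_G,n)$ for every group $G$.
\item It is \emph{monotone} if raising a value $v_i(e)$ never lowers $s(V,n)$.
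\item It is of \emph{proportional type} if $s(V,n)=\frac kn f(V)$ for some function $f$.
\end{itemize}
\end{definition}

In a share of proportional type, $f(V)$ is the value that the group assigns to $\items$. The shares of Examples~\ref{ex:max} and~\ref{ex:avg} have this form. Feasibility is always relative to the kind of items under discussion. A share that is feasible for indivisible goods is also feasible for divisible goods.

We now define two particular shares. The first considers the populations that consist of copies of the members of the group.

\begin{definition}[replica share]
The \emph{replica share} of $V=(v_1,\dots,v_k)$ is
\[
RS(V,n)=\min_{n_1,\dots,n_k}\ \sum_{e\in\items}\max_{i\le k}\frac{v_i(e)}{n_i},
\]
where the minimum is over positive integers with $n_1+\dots+n_k\le n$.
\end{definition}

\begin{definition}[square root share]
The \emph{square root share} of $V=(v_1,\dots,v_k)$ is
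\[
SQ(V,n)=\frac1n\max_{Y}\Big(\sum_{i=1}^k\sqrt{v_i(Y_i)}\Big)^2,
\]
where $Y$ ranges over the fractional allocations of $\items$ among the $k$ members.
\end{definition}

For $k=1$ both are the usual proportional share. The square root share is monotone and of proportional type. If all members have valuation $v$, it equals $\frac kn v(\items)$. In Example~\ref{ex:avg} it equals $k^2/n$.

\subsubsection*{Reduced entitlements}

For indivisible goods we compare $w_G(A)$ with $s(V_G,n')$ for some $n'\ge n$, as is done for 1-out-of-$d$ maximin shares. We describe this as dividing entitlements by $n'/n$. We call $s$ \emph{reducible} if $s(V,n)\le s(V^{-e},n-1)$ for every item $e$ and every $n>|V|$, where $V^{-e}$ is $V$ with item $e$ deleted. That is, the share does not drop when an outsider leaves with one item. This is a well known property of the maximin share.

\subsubsection*{Chores}

For chores, $v_i(e)$ is a cost, which we assume to be strictly positive, as in~\cite{FT}. We write $c_G(X)$ in place of $w_G(X)$. A share is feasible if every instance has an allocation with $c_G(X)\le s(V_G,n)$ for every group $G$.

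\subsection{Our results}

Our positive results protect all groups simultaneously (or all groups up to a given size), so they hold for every intersection pattern. Section~\ref{sec:div} concerns divisible goods, and Section~\ref{sec:indiv} concerns indivisible goods.

Theorem~\ref{thm:harmonic} is our main result. For divisible goods and groups of size at most $K$, the largest fraction of all monotone feasible shares that can be guaranteed is exactly
\[
\frac{1}{1+H_n-H_{n-K+1}},
\]
for every $n$ and $K$. This is $1/H_n$ when all groups are protected, and more than $0.59$ when $K\le n/2$. The allocation is a market equilibrium whose budgets depend on the outcome: for $K=n$, the agent who receives the $t$-th highest value has budget $1/t$. Up to a factor of $1+\varepsilon$, the guarantee can be attained in polynomial time (Proposition~\ref{prop:compute}).

Theorem~\ref{thm:log} drops the monotonicity assumption. Every feasible share is at most the replica share, and with budgets $\log_2(1+1/t)$ every group gets a $1/\log_2(n+1)$ fraction of its replica share. No ratio above $1/\lfloor\log_2(n+1)\rfloor$ can be guaranteed against all feasible shares.

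Theorem~\ref{thm:sqrt} settles which group valuation should be used for divisible goods. The square root share is feasible, and it is at least as large as every feasible share of proportional type, on every profile. An allocation that maximizes Nash welfare attains it. That allocation also gives every group of size $k$ an $(n-k+1)/n$ fraction of every feasible share, so for groups of size $o(n)$ almost nothing more can be promised.

For indivisible goods, Theorem~\ref{thm:indiv} gives a polynomial time algorithm under which every group of size $k$ gets the full value of every monotone feasible share, with entitlements divided by $O(\log k/\log\log k)$. For reducible shares a factor of~3 suffices, and for arbitrary feasible shares $k+3$ suffices. Theorem~\ref{thm:indivneg} shows that in terms of $n$, the bounds for monotone shares and for arbitrary shares are tight up to constants.

For divisible chores there is again a best feasible share of proportional type, but the best ratio against all feasible shares is $n$ (Theorem~\ref{thm:chores}). Table~\ref{tab} summarizes the results. Our ratios are measured against feasible shares, and so they do not contradict the negative results of~\cite{FT}.

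\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
feasible shares & divisible goods & divisible chores & indivisible goods\\
compared against & (ratio) & (ratio) & (entitlements divided by)\\
\hline
proportional type & $1$ & $1$ & --\\
\hline
monotone & $1/H_n$ & $n$ & $\Theta(\log n/\log\log n)$\\
\hline
all & $1/\log_2(n+1)$ & $n$ & $\Theta(n)$\\
\hline
\end{tabular}
\caption{Best guarantees when all groups are protected. The entry $1/\log_2(n+1)$ is exact when $n+1$ is a power of two, and otherwise up to rounding of the logarithm.}
\label{tab}
\end{table}

\subsection{Related work}

\subsubsection*{Shares and domination}

Feasible shares, and the goal of approximating all of them at once, are due to Babaioff and Feige~\cite{BF22}. In~\cite{BF24} they find the best ratios for additive individuals with arbitrary entitlements, which for goods are $1/2$ ex-post and about $0.591$ ex-ante. We borrow their use of copies of an agent to bound shares, and of shares tailored to one valuation to show tightness. Disjoint groups can be treated as individuals with unequal entitlements. Intersecting groups cannot, since the division of items within one group affects the others.

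\subsubsection*{Fairness towards groups}

Our model is that of~\cite{FT}. Hastings, Oren and Reingold~\cite{HOR} also allow arbitrary intersections, and give algorithms for maximizing the smallest average utility of a protected group in a given instance. Partitions and hierarchies of agents are studied in~\cite{STZ,LBBM}. The groupwise maximin share~\cite{BBKN} is, despite its name, a guarantee to individuals.

Conitzer, Freeman, Shah and Vaughan~\cite{CFSV} require that no group can obtain a Pareto improvement from the suitably scaled bundle of another group. They show that locally Nash optimal allocations satisfy relaxations of this requirement. Freeman, Shah and Vaish~\cite{FSV} characterize fractional maximum Nash welfare by this property and replication invariance. The proof that the square root share is feasible is a short consequence of the equilibrium conditions used in this line of work. The new part is the comparison with every other feasible share. We are not aware of earlier results of this kind for intersecting groups.

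\subsubsection*{Techniques}

Replicating an economy in order to single out its competitive equilibria goes back to Debreu and Scarf~\cite{DS}. For fixed budgets, our markets are those of Eisenberg and Gale~\cite{EG}. We choose random groups by systematic sampling~\cite{Madow}, and round numbers of copies as in divisor methods of apportionment~\cite{BY}. Lemma~\ref{lem:local} is a version of the standard analysis of Nash welfare for indivisible goods~\cite{CKMPSW,CFSV}.

\subsection{Notation and terminology}

\begin{itemize}
\item The size of the group under consideration is $k$, and $d=n-k$ is the number of agents outside it.
\item A price vector $p$ is non-negative. We also treat it as an additive valuation, so that $p(\items)=\sum_ep_e$.
\item For valuations $v$ and $v'$, we write $v\le v'$ if $v(e)\le v'(e)$ for every item $e$.
\item When there is a single item, $X_t$ denotes the fraction of it given to agent $t$.
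\end{itemize}

\section{Detailed results and their proofs}

\subsection{Preliminaries}

We use the following known results.

\begin{fact}[\cite{EG,DPSV}]\label{fact:market}
Given nonzero rational additive valuations and positive rational weights $b_i$, a fractional allocation that maximizes $\sum_ib_i\ln v_i(X_i)$ can be computed in polynomial time.
\end{fact}

\begin{fact}[\cite{BD}]\label{fact:round}
For every fractional allocation $X$ of goods there is an integral allocation $A$ with $v_i(A_i)\ge v_i(X_i)-\max_ev_i(e)$ for every agent $i$.
\end{fact}

\begin{fact}[\cite{BMSY}]\label{fact:chores}
For divisible chores with positive costs, there are positive prices $p$ with $p(\items)=1$ and an allocation $X$, such that every agent $i$ has $p(X_i)=1/n$ and holds only chores that minimize $v_i(e)/p_e$.
\end{fact}

The next lemma explains the role of the replica share.

\begin{lemma}\label{lem:replica}
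For divisible goods, a profile $V=(v_1,\dots,v_k)$ and $n\ge k$:
\begin{enumerate}
\item Every feasible share satisfies $s(V,n)\le RS(V,n)$.
\item If $v_1,\dots,v_k$ are distinct, then some feasible share satisfies $s(V,n)=RS(V,n)$.
\item If $v_i\le r_ip$ for all $i$, where $r_i\ge0$, then $RS(V,n)\le\frac{p(\items)}{n-k+1}\sum_ir_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, let $n_1,\dots,n_k$ attain the minimum. Increasing an $n_i$ cannot increase the sum, so we may assume that $\sum_in_i=n$. Consider the instance with $n_i$ copies of each $v_i$, and an allocation that gives every group its share. Let $Y_i$ be the combined bundle of the copies of $v_i$. Choose $\theta\in[0,1)$ uniformly, and form a group by taking copy number $\lfloor\theta n_i\rfloor+1$ of each $v_i$. This group has profile $V$, so its welfare is always at least $s(V,n)$. Its expected welfare is
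\[
\sum_i\frac{v_i(Y_i)}{n_i}\le\sum_e\max_i\frac{v_i(e)}{n_i}.
\]

For the second item, let $s$ equal $RS$ at $(V,n)$ and 0 elsewhere. In an instance with $n$ agents, let $n_i$ be the number of agents with valuation $v_i$. If some $n_i$ is 0, no group has a positive share. Otherwise, split each item $e$ equally among the copies of a $v_i$ that maximizes $v_i(e)/n_i$. Every group with profile $V$ gets $\sum_e\max_iv_i(e)/n_i\ge RS(V,n)$.

For the third item, we may assume that $r=\sum_ir_i>0$. Let $n_i=\max\{1,\lceil(d+1)r_i/r\rceil\}$. Then $n_i-1\le(d+1)r_i/r$, with strict inequality if $r_i>0$. Hence $\sum_in_i-k<d+1$, which means that $\sum_in_i\le n$. Finally, $v_i(e)/n_i\le p_er/(d+1)$ for all $i$ and $e$.
\end{proof}

The following lemma provides a market in which budgets are assigned according to the rank of the value received.

\begin{lemma}\label{lem:market}
Let $b_1\ge\dots\ge b_n>0$. In every instance with divisible goods there are a numbering of the agents, an allocation $X$ and prices $p$, such that the values $u_t=v_t(X_t)$ satisfy
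\[
u_1\ge\dots\ge u_n,\qquad v_t\le\frac{u_t}{b_t}\,p\ \text{ for all }t,\qquad p(\items)\le\sum_tb_t.
\]
\end{lemma}

\begin{proof}
If all valuations are zero, take $p=0$. Otherwise, agents with the zero valuation are numbered last, get nothing, and are ignored from now on. Maximize
\[
\Phi=\sum_tb_t\ln v_t(X_t)
\]
over both the numbering and the allocation. At the maximum all $u_t$ are positive. By the rearrangement inequality, renumbering the agents in non-increasing order of $u_t$ does not decrease $\Phi$. So we may assume that this is their order.

Let $p_e=\max_tb_tv_t(e)/u_t$, which gives the second condition. If $X_{t,e}>0$ then $t$ attains this maximum, as otherwise moving a little of $e$ to an agent who attains it would increase $\Phi$. Therefore
\[
p(\items)=\sum_t\sum_eX_{t,e}\frac{b_tv_t(e)}{u_t}=\sum_tb_t.\qedhere
\]
\end{proof}

The construction of $p$ uses only that $X$ is optimal for the given numbering. In particular, when all $b_t$ equal~1, it applies to every allocation that maximizes Nash welfare (the product of the values of the agents with nonzero valuations).

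\subsection{Divisible Items}\label{sec:div}

\begin{theorem}\label{thm:harmonic}
Let $1\le K\le n$ and $h=1+H_n-H_{n-K+1}$.
\begin{itemize}
\item Every instance with $n$ agents and divisible goods has an allocation $X$ such that $w_G(X)\ge s(V_G,n)/h$ for every group $G$ of size at most $K$ and every monotone feasible share $s$.
\item The ratio $1/h$ cannot be improved, even with a single item and $n$ protected groups. For $K=n$, these groups can be taken to form a chain.
\end{itemize}
\end{theorem}

For the first item we need to bound all monotone feasible shares of a group from above. We do this by building an instance in which many groups have valuations at least as high as those of the given group, and cannot all do well. The difficulty is to build it with only $n$ agents.

\begin{lemma}\label{lem:harmonic}
Let $V=(v_1,\dots,v_k)$ and $d=n-k\ge0$. Suppose that $u_1\ge\dots\ge u_k\ge0$ and that $v_i\le(d+i)u_i\,p$ for all $i$. Then every monotone feasible share satisfies $s(V,n)\le p(\items)\sum_iu_i$.
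\end{lemma}

\begin{proof}
If all $u_i$ are 0, then all $v_i$ are zero and $s(V,n)=0$ by Lemma~\ref{lem:replica}. Otherwise, by scaling $u$ and $p$ in opposite directions, we may assume that $\sum_iu_i=1$. Define
\[
r_i=\max_{i\le i'\le k}(d+i')u_{i'}.
\]
Then $r_1\ge\dots\ge r_k$ and $v_i\le r_ip$. Let $j$ be the number of indices with $r_i>1$. Define a non-increasing function $R$ on $[0,j)$ by $R(x)=r_i$ for $x\in[i-1,i)$. Let
\[
x_0=0,\qquad x_t=x_{t-1}+\frac1{R(x_{t-1})},
\]
and stop at the first index $T$ with $x_T\ge j$. The intervals $I_t=[x_{t-1},x_t)$ for $1\le t\le T$ are disjoint, have length less than~1, and cover $[0,j)$.

\begin{claim}\label{claim:count}
$T\le d+j$.
\end{claim}

\begin{proof}[Proof of the claim]
If $j=0$ then $T=0$, so assume that $j\ge1$. Split $\{1,\dots,j\}$ into maximal blocks on which $r_i$ is constant. Let the last indices of the blocks be $j_1<\dots<j_q=j$, and let $j_0=0$. Write $c_a=j_a-j_{a-1}$, $z_a=u_{j_a}$ and $R_a=r_{j_a}$. Either $j_a=k$ or $r_{j_a}>r_{j_a+1}$, and in both cases $R_a=(d+j_a)z_a$. Since the $u_i$ are non-increasing and sum to~1,
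\begin{equation}\label{eq:mass}
j_az_a\le1\ \text{ for all }a,\qquad\sum_ac_az_a\le1.
\end{equation}
Consequently, for $a\ge2$,
\begin{equation}\label{eq:drop}
\frac{R_a}{R_{a-1}}\ge\frac{z_a}{z_{a-1}}\ge j_{a-1}z_a.
\end{equation}

Consider an interval $I_t$ with $t<T$. It lies in $[0,j)$, and its interior contains at most one of the points $j_1,\dots,j_{q-1}$. If it contains none, then $\int_{I_t}R=1$. If it contains $j_{a-1}$, then its length is $1/R_{a-1}$ and $\int_{I_t}R\ge R_a/R_{a-1}$. Each of these points is interior to at most one interval. As $x_{T-1}<j$, we get
\[
(T-1)-\sum_{a=2}^q\Big(1-\frac{R_a}{R_{a-1}}\Big)\le\int_0^{x_{T-1}}R<\int_0^jR=\sum_{a=1}^qc_a(d+j_a)z_a.
\]
Using~\eqref{eq:drop}, then the identity $c_aj_a-j_{a-1}=(c_a-1)j_a+c_a$, and then~\eqref{eq:mass},
\begin{align*}
T-1&<(q-1)+d\sum_{a=1}^qc_az_a+\sum_{a=1}^q(c_aj_a-j_{a-1})z_a\\
&=(q-1)+(d+1)\sum_{a=1}^qc_az_a+\sum_{a=1}^q(c_a-1)j_az_a\\
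&\le(q-1)+(d+1)+(j-q)\\
&=d+j.
\end{align*}
The claim follows because $T$ is an integer.
\end{proof}

We now build the instance. For each $t\le T$ it has an \emph{interval agent} with valuation $R(x_{t-1})\,p$. It also has $k-j$ \emph{fixed agents} with valuation $p$. By the claim, these are at most $d+k=n$ agents. Add agents with the zero valuation to reach exactly $n$. Let $Y$ be an allocation that gives every group in this instance its share under $s$.

For $\theta\in[0,1)$, let $G_\theta$ consist of the fixed agents, and of the interval agents whose intervals contain one of the points $\theta+i-1$ for $1\le i\le j$. These points lie in distinct intervals, so $|G_\theta|=k$. If $\theta+i-1\in I_t$, then $R(x_{t-1})\ge r_i$, so the valuation of interval agent $t$ is at least $v_i$. For $i>j$ we have $v_i\le p$, and we match $v_i$ to a fixed agent. By monotonicity,
\[
w_{G_\theta}(Y)\ge s(V_{G_\theta},n)\ge s(V,n)\qquad\text{for every }\theta.
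\]

Choose $\theta$ uniformly. Interval agent $t$ is in $G_\theta$ with probability at most $|I_t|=1/R(x_{t-1})$. Hence every agent contributes to the expected welfare of $G_\theta$ at most the price of her bundle. It follows that $s(V,n)\le p(\items)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic}]
Let $b_t=1/\max\{t,n-K+1\}$, and observe that $\sum_tb_t=h$.

{\bf The guarantee.} Apply Lemma~\ref{lem:market} with these budgets. Let $G=\{t_1<\dots<t_k\}$ with $k\le K$. Only $d$ agents are outside $G$, so $t_i\le d+i$. Also $n-K+1\le d+i$. Hence $1/b_{t_i}\le d+i$, and
\[
v_{t_i}\le(d+i)\,u_{t_i}\,p.
\]
The values $u_{t_i}$ are non-increasing in $i$. By Lemma~\ref{lem:harmonic}, $s(V_G,n)\le p(\items)\,w_G(X)\le h\cdot w_G(X)$.

{\bf Tightness.} There is one item, and agent $t$ values it at $\varepsilon^t$. For each $t$, let $k_t=\min\{K,n-t+1\}$ and protect $G_t=\{t,\dots,t+k_t-1\}$. The share $s_{k_t}$ of Example~\ref{ex:conflict} is monotone and feasible, and it promises $G_t$ the value $\varepsilon^tb_t$. In any allocation, $w_{G_t}(X)\le\varepsilon^t(X_t+\varepsilon)$. A ratio of $\rho$ therefore requires $\rho b_t\le X_t+\varepsilon$ for all $t$. Summing over $t$ gives $\rho h\le1+n\varepsilon$, and $\varepsilon$ is arbitrarily small.
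\end{proof}

\begin{proposition}\label{prop:compute}
For rational valuations and $0<\varepsilon\le1$, an allocation that satisfies the first item of Theorem~\ref{thm:harmonic} with $(1+\varepsilon)h$ in place of $h$ can be found in time polynomial in the input size and $1/\varepsilon$.
\end{proposition}

\begin{proof}
Treat zero valuations as in Lemma~\ref{lem:market}. Start by numbering the agents in non-increasing order of $v_t(\items)$. Maximize $\Phi$ for the current numbering, using Fact~\ref{fact:market}. If $b_t>b_{t'}$ and $u_{t'}>(1+\varepsilon)u_t$ for some $t$ and $t'$, swap the numbers of the two agents and repeat.

Distinct budgets differ by at least $1/n^2$, so a swap increases $\Phi$ by at least $\ln(1+\varepsilon)/n^2$. Let $\Phi^*=\sum_tb_t\ln v_t(\items)$ under the initial numbering. By the rearrangement inequality, $\Phi$ never exceeds $\Phi^*$. The equal split shows that initially $\Phi\ge\Phi^*-h\ln n$. So there are $O(n^2\log^2n/\varepsilon)$ swaps.

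At the end, sort agents of equal budget by their values, and let $\bar u_t=\max_{t'\ge t}u_{t'}$. This sequence is non-increasing, and $u_t\le\bar u_t\le(1+\varepsilon)u_t$. The proof of Theorem~\ref{thm:harmonic} now applies with $\bar u$ in place of $u$.
\end{proof}

Next we allow groups to appeal to shares that are not monotone.

\begin{theorem}\label{thm:log}
Consider divisible goods and $n$ agents.
\begin{itemize}
\item Every instance has an allocation that gives every group at least a $1/\log_2(n+1)$ fraction of its replica share, and hence of every feasible share.
\item No ratio above $1/\lfloor\log_2(n+1)\rfloor$ can be guaranteed against all feasible shares, even with a single item and a chain of protected groups.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf The guarantee.} Apply Lemma~\ref{lem:market} with $b_t=\log_2(1+1/t)$, so that $p(\items)\le\log_2(n+1)$. Let $G=\{t_1<\dots<t_k\}$ and $U=w_G(X)$. If $U=0$ then all members have the zero valuation, and $RS(V_G,n)=0$. Otherwise let $z_i=u_{t_i}/U$. The $z_i$ are non-increasing and sum to~1. Define
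\[
n_i=\max\{1,\lceil z_i/b_{d+i}\rceil\}.
\]
Since $t_i\le d+i$, we have $v_{t_i}/n_i\le Up$. Thus, if $\sum_in_i\le n$, then $RS(V_G,n)\le U\log_2(n+1)$, as required.

Assume towards a contradiction that $\sum_i(n_i-1)\ge D$, where $D=d+1$. Choose integers $0\le a_i\le n_i-1$ with $\sum_ia_i=D$. Whenever $a_i>0$, we have $z_i>a_ib_{d+i}$. Let $i_1\le\dots\le i_D$ be the list in which each index $i$ appears $a_i$ times. Let $y$ be the number of indices smaller than $i_D$ that are missing from the list. Every index up to $i_\ell$ is either one of these or one of $i_1,\dots,i_\ell$, so $i_\ell\le y+\ell$. The listed indices therefore satisfy
\[
\sum_{i:\,a_i>0}z_i>\sum_{\ell=1}^Db_{d+i_\ell}\ge\sum_{\ell=1}^Db_{d+y+\ell}=\log_2\frac{2D+y}{D+y}.
\]
Each of the $y$ missing indices has $z_i\ge z_{i_D}>b_{d+i_D}\ge b_{2D+y}$. By Bernoulli's inequality, together they contribute at least
\[
y\log_2\Big(1+\frac1{2D+y}\Big)\ge\log_2\frac{2D+2y}{2D+y}.
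\]
Adding the two bounds gives $\sum_iz_i>\log_22=1$, a contradiction.

{\bf Tightness.} There is one item. Block $a$ consists of the agents $t$ with $2^a\le t<2^{a+1}$. Their values lie in $[\varepsilon^a,(1+\varepsilon)\varepsilon^a]$, and all $n$ values are distinct. Let $J=\lfloor\log_2(n+1)\rfloor$, and for $0\le a<J$ protect $G_a=\{2^a,\dots,n\}$.

Block $a$ has $2^a$ agents, and only $2^a-1$ agents lie outside $G_a$. So in the definition of $RS(V_{G_a},n)$, some member of block $a$ has $n_i=1$. Hence $RS(V_{G_a},n)\ge\varepsilon^a$, and by Lemma~\ref{lem:replica} some feasible share promises this much to $G_a$. In any allocation, some block $a<J$ gets at most $1/J$ of the item. Then $w_{G_a}(X)\le(1+\varepsilon)\varepsilon^a(1/J+\varepsilon)$, and $\varepsilon$ is arbitrarily small.
\end{proof}

For shares of proportional type, no approximation is needed.

\begin{theorem}\label{thm:sqrt}
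Consider divisible goods.
\begin{enumerate}
\item An allocation that maximizes Nash welfare gives every group its square root share.
\item Every feasible share satisfies $s(V,n)\le\frac n{n-k+1}SQ(V,n)$, where $k=|V|$.
\item Every feasible share of proportional type satisfies $s(V,n)\le SQ(V,n)$.
\item Suppose that no valuation is zero, and that $X$ gives every group its square root share under every rescaling of the individual valuations by positive constants. Then $X$ maximizes Nash welfare.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first item, Lemma~\ref{lem:market} with unit budgets gives $v_i\le u_ip$ and $p(\items)\le n$. For every allocation $Y$ among the members of $G$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{i\in G}\sqrt{v_i(Y_i)}\Big)^2\le\Big(\sum_{i\in G}\sqrt{u_i\,p(Y_i)}\Big)^2\le n\sum_{i\in G}u_i.
\]

For the second item, let $Y$ attain the maximum in the definition of $SQ(V,n)$, and let $r_i=\sqrt{v_i(Y_i)}$. We may assume that some $v_i$ is nonzero. For every such $i$ we have $r_i>0$, because the square root has infinite slope at~0. Let $p_e=\max_{i:r_i>0}v_i(e)/r_i$, so that $v_i\le r_ip$ for all $i$. By optimality of $Y$, an item with $p_e>0$ is held only by members who attain this maximum. Hence $p(\items)=\sum_{i:r_i>0}v_i(Y_i)/r_i=\sum_ir_i$. By Lemma~\ref{lem:replica},
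\[
s(V,n)\le\frac{(\sum_ir_i)^2}{n-k+1}=\frac n{n-k+1}SQ(V,n).
\]

For the third item, neither $n\cdot s(V,n)$ nor $n\cdot SQ(V,n)$ depends on $n$. Let $n$ tend to infinity in the second item.

For the last item, the groups of size one ensure that $u_i=v_i(X_i)>0$. Divide each $v_i$ by $u_i$. The welfare of $\agents$ becomes $n$, so $\sum_i\sqrt{v_i(Y_i)/u_i}\le n$ for every allocation $Y$. By the inequality of arithmetic and geometric means, $\prod_iv_i(Y_i)\le\prod_iu_i$.
\end{proof}

\begin{remark}
In~\cite{FT} each agent names one group, so at most $n$ groups are protected. The random groups in Lemmas~\ref{lem:replica} and~\ref{lem:harmonic} take at most $n$ different values as $\theta$ ranges over $[0,1)$. Hence the guarantees of this section hold also against shares that are only required to be feasible for every family of at most $n$ groups.
\end{remark}

\subsection{Indivisible Items}\label{sec:indiv}

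A fractional allocation can be read as a lottery, so the guarantees of Section~\ref{sec:div} hold in expectation for indivisible goods. If items are small, they nearly hold without randomization.

\begin{corollary}
Let $0<\varepsilon<1$, and suppose that $v_i(e)\le\varepsilon\,v_i(\items)/n$ for all $i$ and $e$. Then each of the guarantees in the first items of Theorems~\ref{thm:harmonic}, \ref{thm:log} and~\ref{thm:sqrt}, multiplied by $1-\varepsilon$, is met by an integral allocation.
\end{corollary}

\begin{proof}
Mix the fractional allocation $X$, with weight $1-\varepsilon$, and the equal split, with weight $\varepsilon$. Fact~\ref{fact:round} rounds the mixture to an allocation with $v_i(A_i)\ge(1-\varepsilon)v_i(X_i)$ for all $i$.
\end{proof}

We now allow items of any value. Let $L(k)$ be the least integer $L\ge2$ with $L^L\ge k$. As $k$ grows, $L(k)=\Theta(\log k/\log\log k)$.

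\begin{theorem}\label{thm:indiv}
Every instance with indivisible goods has an allocation $A$ with the following property. For every group $G$ of size $k$ and every feasible share $s$, we have $w_G(A)\ge s(V_G,n')$ in each of these cases:
\begin{itemize}
\item $s$ is monotone and $n'\ge(3L(k)+4)n$.
\item $s$ is reducible and $n'\ge2n+k$.
\item $s$ is arbitrary and $n'\ge(k+3)n$.
\end{itemize}
For rational valuations, $A$ can be found in polynomial time.
\end{theorem}

The proof uses two lemmas. The first provides prices for all but $n$ of the items.

\begin{lemma}\label{lem:local}
There are an integral allocation $A$, a set $B$ of at most $n$ items, and prices $p$ on $\items\setminus B$ of total at most $n+1$, such that $v_i(e)\le v_i(A_i)\,p_e$ for every agent $i$ and every $e\notin B$. For rational valuations they can be found in polynomial time.
\end{lemma}

\begin{proof}
Write $u_i=v_i(A_i)$, and call agent $i$ \emph{positive} if $u_i>0$. A transfer of one item is \emph{improving} if it increases the number of positive agents, or if it preserves the set of positive agents and multiplies the product of their values by more than $1+\frac1{2m}$. Start from any allocation, and make improving transfers until none is left. No allocation repeats, so the process ends. For rational valuations, scale them to integers. The set of positive agents changes at most $n$ times, and the logarithm of the product lies between 0 and a polynomial in the input size. So the number of transfers is polynomial.

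Let $B$ contain, from each nonempty bundle, one item that its owner values most. For $e\in A_j\setminus B$, let $q_e=v_j(e)/v_j(A_j\setminus B)$, or $q_e=0$ if the denominator is~0. Set $p_e=q_e+1/m$. These prices sum to at most $n+1$.

Fix $e\in A_j\setminus B$. For its owner, $v_j(e)\le q_eu_j$. By the choice of $B$ we have $v_j(A_j\setminus B)\le u_j-v_j(e)$, and hence $u_j-v_j(e)\ge u_j/(1+q_e)$. In particular, a positive owner stays positive without $e$. Now let $i\ne j$, and recall that transferring $e$ to $i$ is not improving. If $u_i=0$, this implies that $v_i(e)=0$. If $u_i>0$, it implies that
\[
1+\frac{v_i(e)}{u_i}\le\Big(1+\frac1{2m}\Big)(1+q_e)\le1+p_e.\qedhere
\]
\end{proof}

The items of $B$ may be arbitrarily valuable. In a replicated instance, they could be used to satisfy all copies of one member. We prevent this by adding $n$ spare copies of each valuation.

\begin{lemma}\label{lem:classes}
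Let $B$ and $p$ be as in Lemma~\ref{lem:local}. Let $V$ be a profile of size $k$, partitioned into $q$ nonempty classes. Suppose that the $k_\ell$ members of class $\ell$ have the same valuation, and that it is at most $y_\ell\,p$ outside $B$, where $y_\ell\ge0$. If $U>0$ and
\[
n'\ge qn+k+\frac{n+1}U\sum_\ell k_\ell y_\ell,
\]
then $s(V,n')\le U$ for every share $s$ that is feasible for indivisible goods.
\end{lemma}

\begin{proof}
Let $n_\ell=\max\{k_\ell,\lceil(n+1)k_\ell y_\ell/U\rceil\}$, which is at most $k_\ell+(n+1)k_\ell y_\ell/U$. Create $n+n_\ell$ agents with the valuation of class $\ell$, and add agents with the zero valuation to reach $n'$.

Consider any integral allocation in this instance. For each class $\ell$, choose $n_\ell$ of its agents who hold no item of $B$, and let $\pi_\ell$ be the total price of their bundles. The $k_\ell$ poorest of them have total value at most
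\[
\frac{k_\ell}{n_\ell}\,y_\ell\,\pi_\ell\le\frac{U\pi_\ell}{n+1}.
\]
Taken over all classes, these poorest agents form a group with profile $V$ and welfare at most $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indiv}]
Take $A$, $B$ and $p$ from Lemma~\ref{lem:local}, and write $u_i=v_i(A_i)$. Fix any $U>w_G(A)$. It suffices to show that $s(V_G,n')\le U$.

{\bf Monotone shares.} Let $L=L(k)$. For $i\in G$, let $\bar u_i$ be the smallest of the numbers $U,U/L,\dots,U/L^L$ that is at least $u_i$. Then $\bar u_i\le Lu_i+U/L^L$, and so $\sum_{i\in G}\bar u_i\le(L+1)U$. Raise the valuation of member $i$ to $\bar u_ip_e$ for $e\notin B$, and to $\max_{i'\in G}v_{i'}(e)$ for $e\in B$. This does not lower the share, and it leaves at most $L+1$ classes. Lemma~\ref{lem:classes} applies, because
\[
(L+1)n+k+(n+1)(L+1)\le(3L+4)n.
\]

{\bf Reducible shares.} Delete the items of $B$ one by one, each together with an outsider. At least $n+k$ agents remain, and $v_i\le u_ip$ on the remaining items. By Lemma~\ref{lem:replica}, the share is at most $\frac{p(\items\setminus B)}{n+1}\sum_{i\in G}u_i\le U$.

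{\bf Arbitrary shares.} Apply Lemma~\ref{lem:classes} with each member $i$ in a class of her own and $y_i=u_i$. It needs at most $kn+k+n+1\le(k+3)n$ agents.
\end{proof}

\begin{remark}
An integral allocation of maximum Nash welfare, in the sense of~\cite{CKMPSW}, has no improving transfer. So it too has the guarantees of Theorem~\ref{thm:indiv}.
\end{remark}

\begin{theorem}\label{thm:indivneg}
Consider indivisible goods, and let $n$ be sufficiently large.
\begin{itemize}
\item For some $C=\Theta(\log n/\log\log n)$, there is an instance with $n$ agents in which, for every allocation $A$, some group $G$ and some monotone feasible share $s$ satisfy $s(V_G,n')>0$ and $w_G(A)\le s(V_G,n')/C$ for all $n\le n'\le Cn/2$.
\item There is an instance with $n$ agents in which, for every allocation $A$, some group $G$ and some feasible share $s$ satisfy $s(V_G,n')>0=w_G(A)$ for all $n\le n'\le\lfloor n/2\rfloor^2$.
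\end{itemize}
\end{theorem}

\begin{proof}
{\bf Monotone shares.} Let $C$ be the largest integer with $48C(16C^3)^{12C}\le n$. Then $C=\Theta(\log n/\log\log n)$. Let
\[
D=16C^3,\qquad Z=4\Big\lfloor\frac n{48C}\Big\rfloor\ge4D^{12C},\qquad n_0=12CZ.
\]
Observe that $n/2\le n_0\le n$. There are $n_0/4$ large items and $Cn_0$ small items. There are $12C$ levels $a=0,\dots,12C-1$, each with $Z$ agents. An agent of level $a$ values every large item at $D$ and every small item at $D^{-a}$. The other $n-n_0$ agents have the zero valuation.

Fix an allocation $A$. Call one of the $n_0$ agents \emph{poor} if she has no large item and at most $4C$ small items. At least $n_0/2$ agents are poor. Let $x$ be the number of levels with at least $Z/4$ poor agents. Then $xZ+(12C-x)Z/4\ge6CZ$, so $x\ge4C$. Let $\Lambda$ be a set of $4C$ such levels. Form $G$ by taking $D^a$ poor agents from each level $a\in\Lambda$. Each of these levels contributes at most $4C$ to the welfare, so
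\[
w_G(A)\le16C^2=D/C.
\]

Call a valuation on $\items$ \emph{$a$-high} if it values every item at $D^{-a}$ or more, and values at least $n_0/4$ items at $D$ or more. Let $s(V,n')=D$ if $n'\le Cn_0$ and, for every $a\in\Lambda$, at least $D^a$ valuations in $V$ are $a$-high. Let $s$ be 0 otherwise. This share is monotone, and $s(V_G,n')=D$ for $n\le n'\le Cn/2$.

It remains to show that $s$ is feasible. Consider any instance on $\items$ with at most $Cn_0$ agents. The \emph{type} of an agent is the least $a\in\Lambda$ for which her valuation is $a$-high, if there is one. Some $a^*\in\Lambda$ is the type of at most $Cn_0/(4C)=n_0/4$ agents. Give each of them in turn an item that she values at $D$ or more, and then give every other agent at least one item. A group with a positive share has $D^{a^*}$ members of type at most $a^*$. If one of them has type $a^*$, she alone gets at least $D$. Otherwise each of them gets at least $D^{1-a^*}$, and together they get at least $D$.

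{\bf Arbitrary shares.} There are $k=\lfloor n/2\rfloor$ items, and agent $i$ values each of them at $i$. In any allocation, some group $G$ of $k$ agents gets nothing. Let $s(V,n')=1$ if $V=V_G$ and $n'\le k^2$, and let $s$ be 0 otherwise. Among at most $k^2$ agents, one of the $k$ distinct valuations of $V_G$ occurs at most $k$ times. Giving an item to each agent with that valuation shows that $s$ is feasible.
\end{proof}

\subsection{Truthful Group Reporting}

In~\cite{FT}, valuations are known and each player reports the group that she wishes to protect. It is shown there that no truthful algorithm guarantees more than a $6/n$ fraction of the group proportional share or anyprice share, even for laminar families and dichotomous valuations, where the full share is attainable. Against feasible shares, truthfulness has no such cost.

\begin{corollary}
The guarantees of Theorems~\ref{thm:harmonic} (with $K$ fixed in advance), \ref{thm:log}, \ref{thm:sqrt} and~\ref{thm:indiv} are attained by allocation rules that are truthful with respect to group reporting.
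\end{corollary}

\begin{proof}
None of these allocations depends on the reported groups.
\end{proof}

\subsection{Chores}

For a profile $V=(v_1,\dots,v_k)$ of cost functions, define
\[
\tau(V)=\sup_p\ \sum_{i=1}^k\min_{e\in\items}\frac{v_i(e)}{p_e},
\]
where $p$ ranges over positive price vectors with $p(\items)=1$. The supremum is at most $\sum_iv_i(\items)$.

\begin{theorem}\label{thm:chores}
Consider divisible chores with positive costs.
\begin{itemize}
\item The share $\tau(V)/n$ is feasible, and every feasible share of proportional type is at least $\tau(V)/n$.
\item There is always an allocation in which the cost of every group is at most $n$ times every feasible share. The factor $n$ cannot be improved, even against monotone shares and for groups of size at most two.
\end{itemize}
\end{theorem}

\begin{proof}
In the allocation of Fact~\ref{fact:chores}, agent $i$ has cost $\frac1n\min_ev_i(e)/p_e$. Hence $\tau(V)/n$ is feasible.

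The random group from the proof of Lemma~\ref{lem:replica} shows that every feasible share satisfies
\begin{equation}\label{eq:chores}
s(V,n)\ge\sum_e\min_i\frac{v_i(e)}{n_i}
\end{equation}
whenever the positive integers $n_i$ sum to $n$. Let $s$ be of proportional type. Fix $p$, and let $r_i=\min_ev_i(e)/p_e>0$. Take $n_i=\lceil\lambda r_i\rceil$ and $n=\sum_in_i$. By~\eqref{eq:chores}, $n\cdot s(V,n)\ge n\min_ir_i/n_i$. The left side does not depend on $n$, and the right side tends to $\sum_ir_i$ as $\lambda\to\infty$. This proves the first item.

For the second item, give each chore to an agent for whom it is cheapest. Then $c_G(X)\le\sum_e\min_{i\in G}v_i(e)$, which by~\eqref{eq:chores} is at most $n\cdot s(V_G,n)$. This also shows that the monotone share $\sum_e\min_{i\in G}v_i(e)$ is feasible. So is the monotone share $\frac1n\sum_{i\in G}v_i(\items)$, by the equal split.

Now take one chore, with cost $\varepsilon$ for agent~1 and cost~1 for the others. Suppose that $X$ is within a factor $\alpha$ of both shares. The first share, applied to the pairs $\{1,j\}$, gives $X_j\le\alpha\varepsilon$ for $j\ge2$. The second, applied to $\{1\}$, gives $X_1\le\alpha/n$. Hence $1\le\alpha(1/n+n\varepsilon)$, and $\varepsilon$ is arbitrarily small.
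\end{proof}

\section{Discussion, open questions, possible extensions}

For divisible goods, our results attribute the difficulty of protecting intersecting groups to two sources. One is the choice of the maximum as the group valuation. Replacing it by the square root share removes this difficulty, and no other feasible share of proportional type promises more to any group. The other source is a conflict among the feasible shares themselves. This conflict is negligible for groups of size $o(n)$. For monotone shares it costs a factor of at most $1+\ln2$ for groups of up to half the agents, and exactly $H_n$ when all groups are protected.

The allocation of Theorem~\ref{thm:harmonic} gives larger budgets to agents who receive higher values. This is what very large groups require when welfare is a sum, but it relies on valuations being comparable, and it may give an individual less than her proportional share. When either is a concern, Theorem~\ref{thm:sqrt} points to maximum Nash welfare. Averaging the two allocations keeps half of each guarantee.

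Several questions remain open. We do not know whether the ratio $1/H_n$ can be attained exactly in polynomial time, or what the exact ratio in Theorem~\ref{thm:log} is when $n+1$ is not a power of two. For indivisible goods and reducible shares, we do not know how far the bound $2n+k$ can be lowered. We have not treated indivisible chores, unequal individual entitlements, or valuations that are not additive.

\begin{thebibliography}{99}

\bibitem{BEF} M.~Babaioff, T.~Ezra and U.~Feige. Fair-share allocations for agents with arbitrary entitlements. In \emph{EC}, 2021.

\bibitem{BF22} M.~Babaioff and U.~Feige. Fair shares: feasibility, domination and incentives. arXiv:2205.07519, 2022.

\bibitem{BF24} M.~Babaioff and U.~Feige. Share-based fairness for arbitrary entitlements. arXiv:2405.14575, 2024.

\bibitem{BY} M.~Balinski and H.~P.~Young. \emph{Fair Representation}. Yale University Press, 1982.

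\bibitem{BBKN} S.~Barman, A.~Biswas, S.~K.~Krishnamurthy and Y.~Narahari. Groupwise maximin fair allocation of indivisible goods. In \emph{AAAI}, 2018.

\bibitem{BD} I.~Bez\'akov\'a and V.~Dani. Allocating indivisible goods. \emph{SIGecom Exchanges}, 5(3), 2005.

\bibitem{BMSY} A.~Bogomolnaia, H.~Moulin, F.~Sandomirskiy and E.~Yanovskaya. Competitive division of a mixed manna. \emph{Econometrica}, 85(6), 2017.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{CKMPSW} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D.~Procaccia, N.~Shah and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem{CFSV} V.~Conitzer, R.~Freeman, N.~Shah and J.~W.~Vaughan. Group fairness for the allocation of indivisible goods. In \emph{AAAI}, 2019.

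\bibitem{DS} G.~Debreu and H.~Scarf. A limit theorem on the core of an economy. \emph{International Economic Review}, 4(3), 1963.

\bibitem{DPSV} N.~R.~Devanur, C.~H.~Papadimitriou, A.~Saberi and V.~V.~Vazirani. Market equilibrium via a primal--dual algorithm for a convex program. \emph{Journal of the ACM}, 55(5), 2008.

\bibitem{EG} E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: the pari-mutuel method. \emph{Annals of Mathematical Statistics}, 30(1), 1959.

\bibitem{FT} U.~Feige and Y.~Tahan. On allocations that give intersecting groups their fair share. arXiv preprint, April 2022.

\bibitem{FSV} R.~Freeman, N.~Shah and R.~Vaish. Best of both worlds: ex-ante and ex-post fairness in resource allocation. arXiv:2005.14122, 2020.

\bibitem{HOR} J.~Hastings, S.~Oren and O.~Reingold. Multigroup max-min allocation of indivisible items. arXiv:2612.23718, 2026.

\bibitem{LBBM} M.~Lucet, N.~Benabbou, A.~Beynier and N.~Maudet. Multilevel fair allocation under additive preferences. arXiv:2608.24400, 2026.

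\bibitem{Madow} W.~G.~Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20(3), 1949.

\bibitem{STZ} J.~Scarlett, N.~Teh and Y.~Zick. For one and all: individual and group fairness in the allocation of indivisible goods. In \emph{AAMAS}, 2023.

\end{thebibliography}

\end{document}
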